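# Sustainability Region and Multi-Band Outage of Cognitive Radio IoT Networks with Imperfect Sensing under a Per-Transmission Interference Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much white-space a wireless-powered Cognitive Radio Internet-of-Things (CR-IoT) network can use when its sensors err and the license owner switches at arbitrary, unslotted instants. Sensing errors are independent with known statistics, but no traffic model is assumed for the owner. Each licensed transmission, whatever its length and whatever preceded it, may suffer at most $c$ slots of interference in expectation.

For one band, we find the exact region of white-space shares that causal policies can devote to data and charging. The same region governs every activity pattern, up to an error that vanishes with the owner's switching rate. It is described by a scalar Bellman equation and approached by cumulative-sum (CUSUM) rules that pause, resume and use packets as probes. This gives the critical data rate for slow switching and large buffers.

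For several bands, all sensed in every slot and used without acknowledgements, we find the optimal steady-state outage exponent as $c\to\infty$. When $q$ of $k$ identical idle bands are needed, it is $cIk^2/q$ for $q\le k/2$ and $4cI(k-q)$ for $k/2\le q<k$, where $I$ is the Kullback–Leibler divergence of one reading. A load-balancing policy approaches this exponent without knowing which bands are idle.

## I. Introduction

Many IoT services tolerate delay and can run in the gaps left by a licensed system. In a CR-IoT network, an Access Point (AP) senses the band of a Primary Network Provider (PNP) at regular intervals and uses the white-space that it finds. If the nodes are recharged by microwave power transfer, this white-space must carry energy as well as data. Either use harms the PNP when the sensors miss it, or when it returns in the middle of a slot.

Sardar, Roy, Mondal and Das [1] posed the resulting design question: how much white-space must be left idle, and how should the remainder be divided? They assumed exponential ON and OFF periods and analyzed a policy that idles or charges with fixed probabilities after each idle reading. They called the feasible operating points the *sustainability region*, and they left the case of several licensed bands open.

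Because that policy ignores earlier readings, the harm to a licensed transmission grows in proportion to its length. Its analysis also leaves open what other policies can achieve.

In this paper, we optimize over all causal policies and drop the traffic model. We state the interference limit per transmission, which is stronger than the time-average limit of [1]. A budget of $c$ slots gives an interference probability of at most $c\nu$ for any PNP that starts $\nu$ transmissions per slot.

### A. Our Contributions

Throughout, the sensing laws are known and the errors are independent over time.

1. For one band and any finite set of actions, we determine the exact region of white-space shares under the per-transmission limit (Theorem 1). Both directions hold for each individual activity pattern, with an error that is small when the PNP switches rarely.

2. We identify the optimal rules. For the network of [1], apart from ties, they send data when a CUSUM statistic lies in an interval. Elsewhere they charge below a threshold and idle above it.

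3. We obtain the critical data rate under mean energy balance, for stationary ergodic PNP activity with slow switching and large buffers (Theorem 2).

4. For several bands, all sensed and used without feedback, we determine the optimal steady-state outage exponent for large budgets (Theorem 3). The bands may differ in sensor quality and budget. When one band is needed, the exponent is *quadratic* in the number of identical idle bands.

### B. Literature Survey

Optimal spectrum access is usually studied under a known traffic law and an average collision constraint or penalty. The authors of [2] treat unslotted Markov channels with periodic sensing. Posterior-threshold policies are derived in [3], [4]. Change detection was applied to spectrum sensing in [5].

Our interference limit adapts Lorden's criterion [6]. Moustakides [7] proved that Page's CUSUM [8] exactly minimizes Lorden's delay for a given mean time to false alarm. That stopping problem corresponds to an AP that never idles, with data slots acting as alarms. Our AP can also pause and resume, and its actions determine what it observes.

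With observation control, the rules of [9], [10] are asymptotically optimal as false alarms become rare. Lorden's criterion under sampling budgets is also studied in [11], [12]. To our knowledge, neither the exact region nor the multi-band exponent below has been obtained before.

Several ideas in the proofs are borrowed. Viewing CUSUM as the response to an adversarial change time is due to Ritov [13]. Carrying a multiplier and a promised budget as state variables is familiar from recursive contracts [14]. The change of measure in Theorem 3(a) follows Lai [15]. The use of a Lyapunov function to bound a scheduling exponent is in the spirit of [16].

## II. System Model

### A. System Description

Slot $t$ is the interval $[t,t+1)$, for $t=1,2,\dots$. It is *clean* if the PNP is OFF throughout it.

At time $t$, the AP receives a reading $Y_t$ from a finite alphabet. Its law is $f_1$ if the PNP is ON at that instant, and $f_0$ otherwise. These laws are distinct and strictly positive. The binary sensor of [1] reads "busy" with probability $P_D$ under $f_1$ and $P_F$ under $f_0$, where $0<P_F<P_D<1$. We write

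$$\Lambda_t=\frac{f_1(Y_t)}{f_0(Y_t)},\qquad I=\mathbb E_{f_1}\log\Lambda,\qquad I_0=-\mathbb E_{f_0}\log\Lambda,\qquad \Delta=\max|\log\Lambda| .$$

The AP then picks an action $\psi_t$ from a finite set. Action $j$ has *harm* $e_j\ge0$. Just before the slot ends, it returns a symbol $Z_t$ from a finite alphabet, with known law $g_{j,0}$ if the slot is clean and $g_{j,1}$ otherwise. Action $0$ is idling, which has no harm and constant feedback. Given the PNP's activity, each observation is drawn from its law independently of the past.

A *policy* is any causal rule for choosing actions. It may use coin flips and other inputs, such as packet arrivals, that are independent of the PNP and of the observation noise.

The *basic network* has the three actions of [1]: idling ($0$), data ($1$) and charging ($2$), with $e_1=e_2=1$. Charging gives no feedback. In a data slot the AP polls a node, and the reply arrives exactly when the slot is clean. A node with no packet sends an empty reply. The general model also covers lossy links and several power levels.

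### B. Traffic Description

An activity *pattern* is any locally finite family of disjoint intervals $[\sigma,\sigma')\subset[1,\infty)$, called *transmissions*. We allow $\sigma'=\infty$. The AP does not know the pattern. For a horizon $T$, let $T_0$ be the number of clean slots among the first $T$, and let $S$ be the number of transmissions that begin before $T+1$.

As in [1], packets join one aggregate buffer of size $K$ in a Poisson stream, here of total rate $\lambda$ per slot. Each clean data slot removes a packet if one is present.

### C. Interference Limit

Fix $\omega\in[0,1]$. The harm to a transmission $[\sigma,\sigma')$ is the sum of $e_{\psi_t}$ over the integers $t\in[\sigma,\sigma')$, plus $\omega e_{\psi_t}$ if $\sigma$ lies in the interior of slot $t$. The choice $\omega=0$ counts interference as in [1], while $\omega=1$ counts every overlap in full.

**Definition.** A policy is *$c$-protective* if, for every pattern and each of its transmissions, the expected harm given the AP's history just before $\sigma$ is almost surely at most $c$.

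For $\sigma\in(t,t+1)$, this history includes $\psi_t$ but not $Z_t$. For $\sigma=t+1$, it includes $Z_t$ but not $Y_{t+1}$. We assume that

$$k_j:=c-\omega e_j>0\quad\text{for all } j .$$

## III. CUSUM Analysis

In this section, we maximize a weighted sum of action frequencies over clean slots. Action $j$ earns a reward $r_j\in[-1,1]$, with $r_0=0$.

### A. Bellman Equation

Let $\mathcal C$ be the class of convex, nonincreasing Lipschitz functions $\varphi$ on $[0,\infty)$ with $\varphi(w)/w\to0$ as $w\to\infty$. For $k>0$ and a pair of laws $g=(g_0,g_1)$, define

$$(\mathsf M_k\varphi)(w)=\min_{v\ge w}\{\varphi(v)+k(v-w)\},\qquad
(\mathsf O_g\varphi)(w)=\sum_{y:\,g_0(y)>0}g_0(y)\,\varphi\Big(w\frac{g_1(y)}{g_0(y)}\Big).$$

The minimum is attained at $\max(w,W(\varphi,k))$, where $W(\varphi,k)$ is the smallest minimizer of $\varphi(v)+kv$.

Both operators preserve $\mathcal C$. The function $\mathsf M_k\varphi$ is $k$-Lipschitz, and it equals $\varphi$ if $\varphi$ is $k$-Lipschitz. The operator $\mathsf O_g$ does not increase Lipschitz constants, and $\mathsf O_g\varphi\ge\varphi$ by Jensen's inequality.

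For $G\in\mathcal C$, put

$$F_j=\mathsf O_{g_j}G,\qquad Q_j(s)=r_j-e_js+(\mathsf M_{k_j}F_j)(s),\qquad U=\mathsf O_f\max_jQ_j,\qquad \mathsf TG=\mathsf M_cU. \tag{1}$$

**Lemma 1.** *For every $r$ there are $\gamma(r)\in[0,1]$ and $G\in\mathcal C$ such that*

$$\mathsf TG=G+\gamma(r),\qquad G(0)=0,\qquad G(w)\ge-C_1\big(1+\log(1+w)\big). \tag{2}$$

*The floors $W=W(U,c)$ and $W_j=W(F_j,k_j)$ are at most $C_1$. The constant $C_1$ is independent of $r$ and locally bounded in $c$.*

The proof is in the Appendix. Let $\Lambda'_t=g_{\psi_t,1}(Z_t)/g_{\psi_t,0}(Z_t)$. The floors define a CUSUM recursion, started from $w_1=0$:

$$v_t=\max(w_t,W),\qquad s_t=v_t\Lambda_t,\qquad v'_t=\max(s_t,W_{\psi_t}),\qquad w_{t+1}=v'_t\Lambda'_t. \tag{3}$$

The first floor accounts for a PNP that returns at a sensing instant. The second accounts for one that returns after the AP has committed to its action.

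### B. Upper Bound for All Policies

**Lemma 2.** *Let $\delta\ge0$. Under a $(c+\delta)$-protective policy, the expected reward in any $n$ consecutive clean slots of any pattern is at most*

$$(\gamma(r)+2C_1\delta)\,n+C\log(2+n),$$

*where $C$ depends only on $C_1$.*

*Proof.* Number these slots $1,\dots,n$, and compute (3) along the policy's trajectory. Define the *exposure* at an instant as the conditional expected harm of the actions still to be chosen in these slots, if all further observations had the ON laws.

Let $z_t$ be the exposure just before $Y_t$, and let $z'_t$ be the exposure just after $\psi_t$ is chosen. Under the clean-slot laws, conditionally on the respective histories,

$$z_t=\mathbb E[\Lambda_t(e_{\psi_t}+z'_t)],\qquad z'_t\ge\mathbb E[\Lambda'_tz_{t+1}]. \tag{4}$$

The second relation is an inequality because it omits feedback that is impossible in a clean slot.

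First let $\delta=0$. Apply protection to the patterns in which an endless transmission begins at $t$ or at $t+\frac12$. This gives $z_t\le c$ and $z'_t\le k_{\psi_t}$. Write $j=\psi_t$ and condition on the history before $Y_t$. Then

$$\begin{aligned}
\gamma+G(w_t)+w_tz_t&=U(v_t)+c(v_t-w_t)+w_tz_t\\
&\ge U(v_t)+v_tz_t\\
&=\mathbb E\big[\max_iQ_i(s_t)+s_t(e_j+z'_t)\big]\\
&\ge\mathbb E\big[r_j+F_j(v'_t)+k_j(v'_t-s_t)+s_tz'_t\big]\\
&\ge\mathbb E\big[r_j+F_j(v'_t)+v'_tz'_t\big]\\
&\ge\mathbb E\big[r_j+G(w_{t+1})+w_{t+1}z_{t+1}\big].
\end{aligned}\tag{5}$$

Sum over $t$, using $w_1=0$ and $z_{n+1}=0$. The expected reward is at most $\gamma n-\mathbb EG(w_{n+1})$.

Each floor adds at most $C_1$ to the statistic, and each likelihood ratio has conditional mean at most one. Hence $\mathbb Ew_{n+1}\le2C_1n$, and (2) with Jensen's inequality gives the claim. For $\delta>0$, the first and third inequalities in (5) each lose at most $C_1\delta$. ∎

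### C. The Optimal Rule

An *$n$-slot frame* runs a rule for $n$ slots and then idles. It is *aborted* earlier if it receives feedback that is impossible in a clean slot.

**Lemma 3.** *For every $r$ there is a rule that chooses an action maximizing $Q_j(s_t)$, randomizing only among ties, with the following property. For every $n$, its $n$-slot frame is $c$-protective and earns at least $\gamma(r)n$ in expectation on clean slots.*

*Proof.* For convex $\varphi$ and $w>0$, let $\mathcal D\varphi(w)$ be the set of negatives of its subgradients at $w$. Put $\mathcal D\varphi(0)=\{-\varphi'(0+)\}$. We use three facts.

1. If $z\in\mathcal D(\mathsf M_k\varphi)(w)$, then $0\le z\le k$ and $z\in\mathcal D\varphi(\max(w,W(\varphi,k)))$. Moreover, $z=k$ when $w<W(\varphi,k)$.
2. If $z\in\mathcal D(\mathsf O_g\varphi)(w)$, then $z=\sum_{y:\,g_0(y)>0}g_1(y)z_y$ for some $z_y\in\mathcal D\varphi(wg_1(y)/g_0(y))$.
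3. If $z\in\mathcal D(\max_jQ_j)(s)$, then $z=\sum_jp_j(e_j+z_j)$, where $p$ is a probability vector on the maximizers and $z_j\in\mathcal D(\mathsf M_{k_j}F_j)(s)$.

Fact 1 holds because $\mathsf M_k\varphi$ replaces $\varphi$, to the left of $W(\varphi,k)$, by its supporting line of slope $-k$. Facts 2 and 3 are the subgradient rules for sums and maxima.

The rule maintains a *budget* $z_t\in\mathcal DG(w_t)$. By (2) and Fact 1, $z_t\le c$ and $z_t\in\mathcal DU(v_t)$. After the reading, Fact 2 supplies a budget in $\mathcal D(\max_jQ_j)(s_t)$. Fact 3 then supplies the law of $\psi_t$ and a remaining budget $z'_t$.

By Fact 1, $z'_t\le k_{\psi_t}$ and $z'_t\in\mathcal DF_{\psi_t}(v'_t)$. After the feedback, Fact 2 supplies $z_{t+1}\in\mathcal DG(w_{t+1})$. On an abort, the budget is set to zero.

Under the ON laws, the budget plus the accumulated harm is a martingale, starting from any history. Budgets are nonnegative, so the expected future harm never exceeds the current budget. The bounds $z_t\le c$ and $z'_t\le c-\omega e_{\psi_t}$ therefore give protection.

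On clean slots, the budgets satisfy (4) with equality. They equal their caps whenever a floor raises the statistic. Thus every step of (5) is an equality, and the expected reward is

$$\gamma n-\mathbb E[G(w_{n+1})+w_{n+1}z_{n+1}].$$

By convexity, the bracket is at most $G(0)=0$. ∎

In the basic network, (1) reduces to

$$Q_0=G,\qquad Q_1(s)=r_1-s,\qquad Q_2(s)=r_2-s+(\mathsf M_{c-\omega}G)(s).$$

The function $Q_1-\max(Q_0,Q_2)$ is concave, so data is a maximizer on an interval of values of $s_t$, possibly empty. Since $G$ is $c$-Lipschitz, the slope of $Q_2-Q_0$ is at most $\omega-1\le0$. Apart from ties, the rule therefore charges below a threshold and idles above it, outside the data interval. A successful data slot resets the statistic.

### D. Resuming after a Transmission

To restart frames safely, we use a *clearance test*. Fix $0<I'<I$ and $0<\eta\le\frac12$. For small $\vartheta>0$,

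$$\varrho:=\mathbb E_{f_1}e^{\vartheta(I'-\log\Lambda)}<1 .$$

Put $h=\vartheta^{-1}\log(1/\eta)$. The test starts from $X=0$, adds $I'-\log\Lambda_t$ at each reading, and *passes* when $X\ge h$.

**Lemma 4.**

*(i) On ON readings, a new test passes with probability at most $\eta$.*

*(ii) On ON readings, a test in any state $X<h$ passes at or after its $m$-th further reading with probability at most $\varrho^m$.*

*(iii) On OFF readings, a test in state $X$ fails to pass within $m$ further readings with probability at most $e^{h-X-I'm}$.*

*Proof.* On ON readings, $e^{\vartheta X}$ is a supermartingale whose mean shrinks by the factor $\varrho$ at each step. The maximal inequality gives (i) and (ii). In (iii), failure requires $\Lambda_1\cdots\Lambda_m>e^{I'm+X-h}$. This product has mean one, so Markov's inequality applies. ∎

## IV. Performance Analysis of the System

### A. Sustainability Region

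Let $x$ denote a vector of shares of the non-idle actions, and define

$$\mathcal R_c=\{x:\ r\cdot x\le\gamma(r)\ \text{for all } r\}. \tag{6}$$

Let $N(T)$ be the vector that counts, for each non-idle action, the clean slots among the first $T$ in which it is taken.

**Theorem 1.** *Let $c>\omega\max_je_j$. The set $\mathcal R_c$ is compact and convex, with support function $\gamma$.*

*(a) There is a constant $C$ such that, for every $c$-protective policy, every pattern and every $T$,*

$$\operatorname{dist}\big(\mathbb EN(T),\,T_0\mathcal R_c\big)\le C(S+1)\log\Big(2+\frac{T}{S+1}\Big).$$

*(b) For every $x\in\mathcal R_c$ and $\varepsilon>0$, there are a $c$-protective policy and a constant $C_\varepsilon$ such that, for every pattern and every $T$,*

$$|\mathbb EN(T)-T_0x|\le\varepsilon T+C_\varepsilon(S+1).$$

*This policy alternates clearance tests with CUSUM frames.*

*Proof.* Let $\mathcal P_n$ be the closed convex hull, over all $r$, of the mean share vectors on clean slots of the $n$-slot frames of Lemma 3. Lemmas 2 and 3 give

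$$\gamma(r)\le\max_{x\in\mathcal P_n}r\cdot x\le\gamma(r)+\frac{C\log(2+n)}{n}.$$

Hence $\mathcal R_c\subset\mathcal P_n$ for every $n$. Any limit point of the maximizers lies in $\mathcal R_c$ and attains $\gamma(r)$. This proves the first assertion.

Now apply Lemma 2, with a budget $c'<c$, to the frames built for $c$. It shows that every point of $\mathcal R_c$ is within $2C_1(c-c')$ of $\mathcal R_{c'}$.

(a) The clean slots form at most $S+1$ runs. Sum Lemma 2 over these runs and use concavity of the logarithm. This bounds $r\cdot\mathbb EN(T)-T_0\gamma(r)$ by the stated quantity. The supremum over $|r|\le1$ is the distance.

(b) Choose $c'<c$ such that $x$ is within $\varepsilon/4$ of $\mathcal R_{c'}$, and choose $\eta$ with $c'/(1-\eta)\le c$. For any $n$, some finite mixture of $n$-slot frames for $c'$ has a mean share vector $\bar x$ within $\varepsilon/2$ of $x$.

The policy idles until a clearance test passes. In the next slot it starts a frame drawn from this mixture. When the frame ends or is aborted, it starts a new test.

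*Protection.* Consider the onset of a transmission. The frame in progress, or the frame that follows the test in progress, causes expected harm at most $c'$. Each further frame that meets the transmission requires a new test to pass on ON readings. By Lemma 4(i), the $i$-th such frame occurs with probability at most $\eta^i$. It then causes expected harm at most $c'$. The total is at most $c'/(1-\eta)\le c$.

*Time spent testing.* The same count shows that at most two frames meet a transmission on average. Aborts occur only in slots that are not clean. So the expected number of tests by time $T$ is at most $1+T/n+2S$.

The increments of each test sum to at most $h+I+\Delta$. Their conditional mean is $I'+I_0$ on an OFF reading and $-(I-I')$ on an ON reading. The expected number of clean slots spent testing is therefore at most

$$\frac{(I-I')T+(h+I+\Delta)(1+T/n+2S)}{I_0}.$$

*Shares.* Call a frame *good* if its $n$ scheduled slots are all clean. Call a clean slot *lost* if it is not in a good frame. A lost slot is either spent testing or lies within $n$ slots of an end of its run. Choosing $I'$ close to $I$, and then $n$ large, gives

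$$\mathbb E[\text{lost slots among the first }T]\le\frac{\varepsilon T}{4}+C'_\varepsilon(S+1). \tag{7}$$

For a fixed pattern, whether a frame is good depends only on its starting time. Each good frame thus contributes $n\bar x$ in conditional mean. It follows that $|\mathbb EN(T)-T_0\bar x|$ is at most twice the right side of (7), plus $2n$. ∎

In particular, a $c$-protective policy gains nothing in the limit from being tuned to the PNP's traffic statistics when $S/T\to0$.

### B. Packet Drop Probability

Consider the basic network, and suppose that one data slot consumes the energy delivered by $m>0$ charging slots. As in [1], energy is balanced in the mean. We call a policy *balanced* if

$$\liminf_{T\to\infty}\frac1T\,\mathbb E[\text{charging slots}-m\cdot\text{data slots}]\ge0 .$$

The drop probability $P_B$ is the upper limit of the expected number of drops divided by $\lambda T$.

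Let the PNP's activity be stationary, ergodic and independent of the arrivals and the noise. Suppose that it is ON for a fixed fraction $\beta<1$ of the time and starts $\nu$ transmissions per slot. Define

$$\lambda_c=(1-\beta)\max\{x_1:\ x\in\mathcal R_c,\ x_2\ge mx_1\}. \tag{8}$$

**Theorem 2.** *In this setting, the following hold.*

*(a) Every balanced $c$-protective policy has $P_B\ge1-\lambda_c/\lambda-o(1)$ as $\nu\to0$. The error is uniform in the policy, the activity law and $K$.*

*(b) If $\lambda<\lambda_c$ and $\delta>0$, there are a $c$-protective policy and a $\nu_0>0$ with the following property. For every such activity law with $\nu\le\nu_0$, the policy is balanced and $P_B\le\delta$ for all sufficiently large $K$.*

*Proof.* The mean fraction of clean slots lies in $[1-\beta-2\nu,\,1-\beta]$. By protection, the expected number of active slots that are not clean is at most $(c+1)\mathbb ES$.

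(a) Average Theorem 1(a) over patterns and apply Jensen's inequality. Every limit point of $\mathbb EN(T)/T$ lies within $O(\nu\log(1/\nu))$ of $(1-\beta)\mathcal R_c$. It also satisfies the energy constraint up to $O(\nu)$. By compactness, its data coordinate is at most $\lambda_c+o(1)$. This coordinate bounds the throughput.

(b) First consider a policy that follows each passed test with a single slot, in which it charges with probability $\min(1,c/2)$. For small $\eta$ it is $c$-protective, by the counting argument in Theorem 1(b). Theorem 1(a), applied to the empty pattern, then gives a point $(0,x_2)\in\mathcal R_c$ with $x_2>0$.

Mix this point with the maximizer in (8). We obtain $x\in\mathcal R_c$ with $x_2>mx_1$ and $(1-\beta)x_1>\lambda$. Use the policy of Theorem 1(b) for this $x$. For small $\varepsilon$, and then small $\nu$, it is balanced and $(1-\beta)\bar x_1>\lambda$.

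Divide time into blocks of $L$ slots, and let $K\ge3L$. In block $b$, let $A_b$ be the number of arrivals, $D_b$ the number of clean data slots and $B_b$ the initial backlog. Put $\phi_b=(B_b-K+L)^+$. We claim that

$$\text{drops}_b+\phi_{b+1}\le\phi_b+(A_b-D_b)^+. \tag{9}$$

A drop forces $B_{b+1}\ge K-L$. So the left side equals $(B_b+A_b-\text{departures}_b-K+L)^+$. If $B_b\ge L$, the departures equal $D_b$ and (9) follows. Otherwise the left side is at most $(A_b-L)^+$, which again gives (9).

Consider the good frames contained in the block. Their data count differs from $\bar x_1$ times their total length by a martingale sum, whose mean absolute value is at most $\sqrt{nL}$. If $O_b$ is the OFF time in the block, then

$$\mathbb E(A_b-D_b)^+\le\mathbb E(A_b-\bar x_1O_b)^++\mathbb E[\text{lost}_b]+2\nu L+2n+\sqrt{nL}.$$

The first term is $o(L)$ by the ergodic theorem. Summing (9) and using (7) gives

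$$\lambda P_B\le\varepsilon/4+(C'_\varepsilon+2)\nu+o(1)\qquad(L\to\infty).$$

Choose $\varepsilon$, then $\nu_0$, and finally $L$. ∎

### C. Outage Probability with Multiple Bands

Now let there be finitely many bands, each with its own pattern. Every band is sensed in every slot, with independent errors, and band $i$ has divergence $I_i$.

The AP needs $q\ge1$ distinct bands per slot, for charging or unacknowledged data. Each use has harm one and gives no feedback. A slot is in *outage* if fewer than $q$ bands are used.

Band $i$ has budget $ca_i$, with fixed weights $a_i>0$. A policy is *protective* if every transmission on band $i$ suffers conditional expected harm at most $ca_i$, under all joint patterns.

For a set $\mathcal J$ of bands, write $a_{\mathcal J}=\sum_{i\in\mathcal J}a_i$, and similarly for other quantities. For a set $\mathcal K$ of at least $q$ bands, let $d=|\mathcal K|-q$ be the number of spare bands, and define

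$$\mathcal E(\mathcal K)=\min_{\mathcal J\subseteq\mathcal K,\ |\mathcal J|>d}\ \frac{a_{\mathcal J}\,I_{\mathcal J}}{|\mathcal J|-d}. \tag{10}$$

The formula can be read as follows. If the bands of $\mathcal J$ all appear busy, they must still carry a load of $|\mathcal J|-d$. Their pooled budget then lasts $ca_{\mathcal J}/(|\mathcal J|-d)$ slots. Each such slot costs $I_{\mathcal J}$ in log-probability.

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $c$, the following hold.*

*(a) Let the bands of $\mathcal K$ be always OFF and the others always ON. Under every protective policy,*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P(\text{outage in slot }t)\ge e^{-(1+\varepsilon)c\,\mathcal E(\mathcal K)}.$$

*(b) There is one protective policy such that, for every $\mathcal K$ and every joint pattern in which the bands of $\mathcal K$ are eventually OFF forever,*

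$$\limsup_{t\to\infty}\mathbb P(\text{outage in slot }t)\le e^{-(1-\varepsilon)c\,\mathcal E(\mathcal K)}.$$

*Proof.* It suffices to take $\varepsilon$ small and to prove both bounds with a fixed multiple of $\varepsilon$ in the exponent.

(a) Let $\mathcal J$ attain (10). Consider any window of

$$n=\Big\lceil\frac{(1+\varepsilon)ca_{\mathcal J}}{|\mathcal J|-d}\Big\rceil$$

slots. Let $A$ be the event that at least $q$ bands of $\mathcal K$ are used in each of them. On $A$, the bands of $\mathcal J$ are used at least $n(|\mathcal J|-d)$ times.

Let $\mathbb P_1$ be the law when all bands of $\mathcal J$ turn ON at the start of the window. Protection and Markov's inequality give $\mathbb P_1(A)\le1/(1+\varepsilon)$. With $\mathbb P_1$-probability tending to one, the log-likelihood ratio of the window's readings is at most $(1+\varepsilon)nI_{\mathcal J}$. Changing measure gives, for large $c$,

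$$\mathbb P(A^c)\ge\tfrac{\varepsilon}{3}\,e^{-(1+\varepsilon)nI_{\mathcal J}} .$$

On $A^c$, the window contains an outage or a use of a band outside $\mathcal K$. By protection, the total number of such uses has finite mean. The long-run outage fraction is therefore at least $1/n$ times the last bound.

(b) *The policy.* Each band runs clearance tests back to back on its own readings, with $I_i'=(1-\varepsilon)I_i$ and $\eta=\varepsilon$. Choose $m_0$ such that $\varrho_i^{m_0}\le\varepsilon$ for all $i$, and set the quotas

$$b_i=\Big\lfloor\frac{ca_i-m_0-1}{1+3\varepsilon}\Big\rfloor .$$

The *level* $\ell_i$ is the number of uses of band $i$ since its last pass, divided by $b_i$. Levels start at zero. After each set of readings, the AP uses the $q$ bands of lowest level among those with $\ell_i<1$. If there are fewer such bands, it uses all of them.

*Protection.* Band $i$ is used at most $b_i$ times between passes. By Lemma 4(i) and (ii), the expected number of passes during a transmission, after its first $m_0$ readings, is at most $\varepsilon+\varepsilon/(1-\varepsilon)\le3\varepsilon$. The expected harm is thus at most $1+m_0+(1+3\varepsilon)b_i\le ca_i$.

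*What an outage requires.* Let $\mathcal E_b$ be (10) with $b_i$ in place of $a_i$. For large $c$, we have $\mathcal E_b\ge(1-3\varepsilon)c\,\mathcal E(\mathcal K)$. Call a band of $\mathcal K$ *deep* if $\ell_i>\varepsilon/2$ at decision time. Let $H_t$ be the sum of $I_i$ over the deep bands in slot $t$.

Consider a set $\mathcal J=\{i\in\mathcal K:\ell_i>y\}$ with $y\ge\varepsilon/2$. If any band of $\mathcal J$ is used, then every band of $\mathcal K\setminus\mathcal J$ is used. Hence

$$\#\{\text{used bands in }\mathcal J\}\le(|\mathcal J|-d)^+\le\frac{b_{\mathcal J}H_t}{\mathcal E_b}. \tag{11}$$

Fix $\kappa>0$, independent of $c$, such that $\log(b_{\mathcal K}/\min_ib_i)\le\varepsilon\kappa$ for large $c$. Put

$$p_i=e^{\kappa(\ell_i-\varepsilon)^+},\qquad \Phi_t=\sum_{i\in\mathcal K}b_ip_i .$$

The vector $(p_i\mathbf 1\{i\text{ deep}\})_i$ is a nonnegative combination of indicators of the sets in (11). Therefore the sum of $p_i$ over the used deep bands is at most $\Phi_tH_t/\mathcal E_b$.

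For large $c$, using a band that is not deep leaves $\Phi$ unchanged. Using a deep band adds at most $b_i(e^{\kappa/b_i}-1)p_i\le(1+\varepsilon)\kappa p_i$. Passes can only decrease $\Phi$. Thus

$$\log\Phi_{t+1}-\log\Phi_t\le(1+\varepsilon)\kappa H_t/\mathcal E_b. \tag{12}$$

After a slot with no deep band, $\Phi=b_{\mathcal K}$. At an outage, some band of $\mathcal K$ has level one, so $\Phi\ge e^{\kappa(1-\varepsilon)}\min_ib_i$.

Take the maximal stretch of slots ending at the outage in which some band is always deep. By (12), the sum of $H$ over this stretch is at least

$$\frac{1-2\varepsilon}{1+\varepsilon}\,\mathcal E_b\ \ge\ H^*:=(1-6\varepsilon)c\,\mathcal E(\mathcal K).$$

Each slot of the stretch also contributes at least $I_{\min}=\min_iI_i$. So for large $t$, an outage in slot $t$ implies

$$\sum_{u=t-n+1}^{t}H_u\ge\max(H^*,\,nI_{\min})\quad\text{for some }n\le t/2. \tag{13}$$

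Here $n$ is the length of the stretch, or $\lfloor t/2\rfloor$ if the stretch is longer.

*Probability of (13).* Fix an integer $L$. For large $c$, the last pass of a deep band is at least $L$ slots old. Let $V_i$ count the slots of the window in (13) in which band $i$ has this property. Then $\sum_uH_u\le\sum_{i\in\mathcal K}I_iV_i$. The $V_i$ are independent, because the tests do not depend on the actions.

Let $R_i$ be the time from the start of the window to the next pass on band $i$. Let $\tau_1,\tau_2,\dots$ be the durations of the following tests. For large $t$, they are i.i.d. and independent of $R_i$, and

$$V_i\le R_i+\sum_{l=1}^n(\tau_l-L)^+ .$$

By Lemma 4(iii), $\mathbb P(\tau_l>y)\le Ce^{-I'_iy}$. Summing that bound over the possible starting slots of the test in progress gives $\mathbb P(R_i>y)\le Ce^{-I'_iy}$. The one test that began before the band fell silent contributes at most $e^{-I_i'y}$ to this sum once $t$ is large. Consequently,

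$$\mathbb Ee^{(1-2\varepsilon)I_iV_i}\le C(1+\varepsilon_L)^n,$$

where $\varepsilon_L\to0$ as $L\to\infty$, and $C$ is independent of $c$ and of the pattern.

Choose $L$ such that $(1+\varepsilon_L)^{|\mathcal K|}\le e^{\varepsilon I_{\min}/2}$. By Markov's inequality, the event in (13) for a given $n$ has probability at most

$$C^{|\mathcal K|}\,e^{-\varepsilon nI_{\min}/2}\,e^{-(1-3\varepsilon)H^*}.$$

Summing over $n$ bounds the outage probability by $C'e^{-(1-9\varepsilon)c\,\mathcal E(\mathcal K)}$, with $C'$ independent of $c$. ∎

## V. Numerical Results

In this section, we evaluate the results in cases that have closed forms. All numbers come from these formulas.

### A. Idleness without Feedback

Suppose that the only actions are idling and one action of harm one with no feedback, and let $\omega=0$. Let $\zeta$ have the stationary law, under $f_0$, of Page's recursion $\zeta_t=\max(\zeta_{t-1},1)\Lambda_t$.

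We have $\mathbb E\zeta=\infty$, since otherwise $\mathbb E\zeta=\mathbb E\max(\zeta,1)>\mathbb E\zeta$. So there is a function $\chi$, equal to one below a threshold $A>0$, zero above it and possibly fractional at it, such that

$$\mathbb E[\zeta\chi(\zeta)]=c\,\mathbb E(1-\zeta)^+. \tag{14}$$

**Proposition 1.** *In this setting, the largest point of $\mathcal R_c$ is $\mathbb E\chi(\zeta)$.*

*Proof.* By Theorem 1, it suffices to consider the empty pattern. Start from $\zeta_0=0$, and let $u_t$ indicate activity. For a $c$-protective policy, (4) and $z_t\le c$ give

$$\zeta_{t-1}z_t+c(1-\zeta_{t-1})^+\ge\mathbb E[\zeta_t(u_t+z_{t+1})].$$

Thus $\sum_t\mathbb E[\zeta_tu_t]\le c\sum_t\mathbb E(1-\zeta_{t-1})^+$. Since $u_t\le\zeta_tu_t/A+(1-\zeta_t/A)^+$, the long-run share is at most

$$\frac{c\,\mathbb E(1-\zeta)^+}{A}+\mathbb E(1-\zeta/A)^+=\mathbb E\chi(\zeta).$$

Conversely, be active with probability $\chi(\zeta_t)$. The expected future harm under ON readings is nonincreasing in $\max(\zeta_{t-1},1)$. Let $\bar z$ be its value at $1$. In stationarity,

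$$\zeta_t=\sum_{i\ge0}(1-\zeta_{t-i-1})^+\Lambda_{t-i}\cdots\Lambda_t .$$

Multiply by $\chi(\zeta_t)$ and change measure term by term. This gives $\mathbb E[\zeta\chi(\zeta)]=\bar z\,\mathbb E(1-\zeta)^+$, so $\bar z=c$ by (14). ∎

Take a symmetric sensor with $P_F=1-P_D=p$, and put $\rho=(1-p)/p$. Then $\log_\rho\zeta$ equals $-1$ with probability $1-2p$ and $0$ with probability $p(1-1/\rho)$. It equals $l\ge1$ with probability $(1-1/\rho)\rho^{-l}$.

The usable share is therefore piecewise linear in $c$, with vertices

$$(0,0),\qquad\Big(\frac{p}{1-2p},\,1-2p\Big),\qquad\Big(\frac{l+2p}{1-2p},\,1-\rho^{-l-1}\Big),\quad l\ge0 .$$

For the sensor used in [1], $p=0.1$:

| Budget $c$ per transmission | 0.125 | 0.25 | 1.5 | 2.75 |
|---|---|---|---|---|
| Least idle share of white-space | 20% | 11.1% | 1.23% | 0.137% |

### B. Effect of Acknowledgements

In the basic network, consider a rule that charges after an idle reading, *sends data after a busy reading*, and stops at the first failed poll. It never idles on clean slots, and a transmission suffers expected harm at most $\omega+1/P_D$.

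By Theorem 1(a), $(P_F,1-P_F)\in\mathcal R_c$ whenever $c\ge\omega+1/P_D$. Polling in every slot until a failure similarly gives $(1,0)\in\mathcal R_c$. By convexity and (8),

$$\lambda_c=\frac{1-\beta}{1+m}\qquad\text{if}\quad c\ge\omega+\frac1{P_D}\quad\text{and}\quad m\le\frac{1-P_F}{P_F}.$$

This is the rate obtained by using all the white-space. For $P_D=0.9$, $P_F=0.1$, $\omega=0$ and $m\le9$, a budget of $1.12$ slots per transmission thus removes the need for idleness in the slow-switching limit.

By comparison, the interference probability of the policy in [1] is at least a fixed multiple of its charging share when $\beta>0$. To keep that probability below $c\nu$, its charging share must be $O(\nu)$.

### C. Effect of the Number of Bands

For $k$ identical idle bands with $a_i=1$, formula (10) minimizes $j^2/(j-k+q)$ over $k-q<j\le k$. This gives

$$\frac{\mathcal E}{I}=\begin{cases}k^2/q,&q\le k/2,\\ 4(k-q),&k/2\le q<k,\\ 1,&q=k.\end{cases}$$

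A natural alternative gates each band separately with the rule of Proposition 1. For symmetric sensors, each gate is closed with probability $e^{-(1+o(1))cI}$. An outage needs $k-q+1$ closed gates, so the exponent is only $(k-q+1)cI$. The table compares the two exponents for $k=8$, in units of $cI$.

| Bands needed, $q$ | 1 | 2 | 4 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Separate gates | 8 | 7 | 5 | 3 | 2 | 1 |
| Optimal | 64 | 32 | 16 | 8 | 4 | 1 |

## VI. Conclusions and Future Works

We have determined the sustainability region of a single-band CR-IoT network under a per-transmission interference limit. When the PNP switches rarely, this region does not depend on its traffic law, and CUSUM rules approach all of it. With several bands and no feedback, the AP should pool their budgets by balancing the load, and (10) is the optimal outage exponent.

The results rely on known sensing laws and independent errors. They do not give the optimum under a time-average limit alone, and they do not treat finite batteries or mean delay. The exact multi-band region for a finite budget, and the outage exponent when only some bands can be sensed, remain open.

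## Appendix: Proof of Lemma 1

The operator $\mathsf T$ is monotone and commutes with the addition of constants, and $0\le\mathsf T0\le1$. Fix $\alpha\in(0,1)$. The map $G\mapsto\mathsf T(\alpha G)$ is then a sup-norm contraction on the convex, nonincreasing, $c$-Lipschitz functions with values in $[0,1/(1-\alpha)]$. Let $G_\alpha$ be its fixed point.

Keeping only the idle action in (1) gives $G_\alpha\ge\alpha\mathsf O_fG_\alpha$, because $\mathsf M_c$ fixes $c$-Lipschitz functions. So $\alpha^nG_\alpha(w\Lambda_1\cdots\Lambda_n)$ is a bounded supermartingale under $f_0$.

Let $\tau$ be the first $n\ge0$ with $w\Lambda_1\cdots\Lambda_n\le1$. Wald's identity gives $\mathbb E\tau\le(\log^+w+\Delta)/I_0$. By optional stopping,

$$G_\alpha(w)\ge\mathbb E[\alpha^\tau]\,G_\alpha(1)\ge G_\alpha(1)-\mathbb E\tau\ge G_\alpha(0)-c-\frac{\log^+w+\Delta}{I_0}.$$

Put $\hat G_\alpha=G_\alpha-G_\alpha(0)$ and $\gamma_\alpha=(1-\alpha)G_\alpha(0)\in[0,1]$. Then

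$$\mathsf T(\alpha\hat G_\alpha)=\hat G_\alpha+\gamma_\alpha, \tag{15}$$

and $\hat G_\alpha$ obeys the logarithmic bound in (2), uniformly in $\alpha$ and $r$.

The functions $F_j$ and $U$ built from $\alpha\hat G_\alpha$ lie between $\hat G_\alpha$ and $1$. If $\varphi$ is one of them, every minimizer $v$ of $\varphi(v)+kv$ therefore satisfies

$$kv\le1+c+(\log^+v+\Delta)/I_0 .$$

This bounds all the floors uniformly in $\alpha$ and $r$, and locally uniformly in $c$.

By the Arzelà–Ascoli theorem, along some sequence $\alpha\uparrow1$ we have $\hat G_\alpha\to G$ locally uniformly and $\gamma_\alpha\to\gamma$. The same floor bound holds for $G$. On each compact interval, the left side of (15) thus depends only on values in a fixed compact interval, and it is sup-norm continuous in those values. Passing to the limit proves (2). ∎
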